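# An Optimal Deterministic Strategy for Learning to Navigate to Arbitrary Destinations among Boxes

Claude

*Autonomous unpublished manuscript*

## Abstract

A point robot moves among unknown, disjoint, axis-parallel boxes with integer corners in a space of fixed dimension $d\ge2$. It senses obstacles only by touch, and it is given destinations one at a time. Blum and Chalasani determined how fast a deterministic robot in the plane can improve while shuttling between two fixed points. They asked what is possible when the destinations vary, and how performance should then be measured.

We answer both questions. Each trip has a *window*, a region determined by its endpoints and its shortest path length. We give a deterministic strategy whose cost on **every** set of trips is
$$O\big(\mathrm{OPT}+\mathrm{OPT}^{1-1/d}\,V^{1/d}\big),$$
where OPT is the total shortest path length of these trips and $V$ is the volume of the union of their windows. In every fixed dimension, no deterministic strategy has a better worst-case bound, up to a constant factor. The planar two-point bounds of Blum and Chalasani follow. For scenes contained in a cube, we also obtain a tradeoff between search effort and path quality that holds for all pairs of points at once.

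The main tool is a reduction from many trips to one trip, based on a dyadic map that records where crossing the scene is expensive.

## 1 Introduction

Think of a courier in her first month of work. She may never be sent to the same address twice, yet she should get faster, because her routes run through the same districts. If she is sent to a district she has never seen, little can be expected of her. How quickly can she improve, and what is a fair standard to hold her to?

We study this question in the usual model of online navigation. A robot knows its own coordinates and those of its current destination, and it discovers obstacles by running into them. The *ratio* of a trip is the distance traveled divided by the length of a shortest path. For a single trip between points at distance $n$ among axis-parallel rectangles, the best deterministic ratio is $\Theta(\sqrt n)$ [6, 10]. For $k\le n$ trips between the same two points, Blum and Chalasani [5] showed that it is $\Theta(\sqrt{n/k})$. Their robot builds *fence-trees*, which certify that one route is nearly as good as any other route between those two points.

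Their paper closes by asking how to handle several destinations, and it points out that even the choice of a performance measure is unclear. Running their algorithm separately for each pair of endpoints gains nothing when no pair recurs. We show that recurrence is unnecessary. It is enough that the trips take place in overlapping regions.

### 1.1 Results and the measure of experience

Consider a trip whose endpoints are at distance $n$ and whose shortest path has length $L$. In the plane, its window is a cross made of two rectangles of size $2n\times 2L$, centered at the start. For $d\ge3$ it is a cube of side $2L$. We measure the experience contained in a set of trips by $\mathrm{OPT}/V$, the necessary mileage per unit of volume covered by their windows.

Our main result is a deterministic strategy whose overall ratio on any set of trips is
$$O\big(1+(V/\mathrm{OPT})^{1/d}\big).$$
The robot is not told the future destinations, the shortest path lengths, or the set on which it will be judged. The bound therefore holds for each district and each period of time separately. Applied to the trips of ratio above $\alpha$, for $\alpha$ larger than a constant, it shows that their shortest paths have total length $O(V/\alpha^d)$.

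For example, take $k\le n$ planar trips with $L=\Theta(n)$ in a region of diameter $O(n)$. Their overall ratio is $O(\sqrt{n/k})$ even if all the destinations are different. Treating the trips separately gives $O(\sqrt n)$, and exploring the whole region gives $O(n/k)$.

We prove three further results.

* **A lower bound.** In every fixed dimension, the dependence on $V$ and OPT is the best possible in the worst case for deterministic strategies, even those that know the destinations in advance.
* **A per-trip bound.** In the plane, the $i$th trip between any given pair of points has ratio $O(1+\sqrt{n/i})$, whatever other trips intervene. For $d\ge3$ it has ratio $O(1+(L^{d-1}/i)^{1/d})$.
* **A tradeoff for all pairs.** Suppose the robot and the obstacles lie in a known cube of side $N$, and $1\le\alpha\le N^{1-1/d}$. After a walk of length $O(N^d/\alpha^{d-1})$, every later trip has ratio $O(\alpha)$. This is optimal for deterministic strategies when $\alpha$ is at most a small constant times $N^{1/3}$.

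### 1.2 Main ideas and outline of the strategy

The robot cuts a trip into axis-parallel *hops* of length at most $m$, and makes each hop with a one-trip algorithm. The ratio then depends on $m$ rather than on $n$, provided that the hops are well chosen.

One geometric fact makes a good choice possible: of two perpendicular hops from the same point, at least one is cheap. It follows that any path can be rounded to a sequence of hops at a constant-factor loss. It also follows that an expensive hop lies in a wide, flat barrier along whose sides the robot can move cheaply.

The robot records barriers as disjoint *tiles* and remembers one way across each. It plans as if all unrecorded hops were cheap. Either the plan works, or the robot finds new tiles whose volume pays for the effort. When a trip meets too many new tiles, the robot doubles $m$. Thus it uses long hops in unfamiliar regions and short hops in familiar ones.

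### 1.3 Related work

The one-trip problem is due to Papadimitriou and Yannakakis [10]. Blum, Raghavan and Schieber [6] obtained ratio $O(\sqrt n)$ in the plane and $O(n^{2/3})$ in three dimensions. Section 5.1 adapts their sweep and room algorithms to dimension $d$; see [1] for a faster room algorithm. Our lower bound extends the brick constructions of [5, 6, 10].

Randomization lowers the planar one-trip ratio to $O(n^{4/9}\log n)$ [2], so our optimality claims concern deterministic strategies only. Berman and Karpinski [3] treat a single trip to a wall among convex obstacles. Brown Kramer and Sabalka [8] treat a spherical robot among general obstacles in higher dimensions. Betke, Rivest and Singh [4] study complete exploration with periodic returns to the start. We know of no earlier tight bound in the present model for varying destinations, or for repeated trips when $d\ge3$.

Planning as though unknown terrain were free is common in robotics [9, 12]. The argument that an optimistic plan either succeeds or teaches something is familiar from reinforcement learning [7]. We also use the standard "one-third shift" of dyadic intervals. Lemma 5 is a weak form of the known monotonicity of shortest paths among rectangles [11].

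## 2 The model

Fix $d\ge2$. All implied constants depend only on $d$. A *scene* is a collection of pairwise disjoint, bounded, open, axis-parallel boxes with integer corners. The robot may move along their boundaries, and hence between boxes that touch.

Lengths are measured in the $\ell_1$ norm $|\cdot|$; Euclidean lengths differ by a constant factor. A unit edge of $\mathbb Z^d$ is *blocked* if its midpoint lies in an obstacle, and *free* otherwise. Our robot walks on free edges and senses only which edges at its current position are blocked.

Let $\operatorname{dist}(u,v)$ be the length of a shortest free lattice path. Leaving the lattice does not help: the map $x\mapsto\lfloor x+\xi\rfloor$, with $\xi$ uniform in $[0,1)^d$, turns an obstacle-free polygonal path between lattice points into a free lattice path of the same expected length.

An *itinerary* is a sequence of lattice points outside the obstacles. The robot starts at the first and learns each later one on reaching its predecessor. For a trip from $s$ to $t\ne s$, put $n=|s-t|$ and $L=\operatorname{dist}(s,t)$. The *window* of the trip is
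$$
\begin{cases}
s+\big([-n,n]\times[-L,L]\ \cup\ [-L,L]\times[-n,n]\big)&\text{if }d=2,\\
s+[-L,L]^d&\text{if }d\ge3.
\end{cases}
$$
For a finite set $I$ of trips, $\operatorname{cost}(I)$ is the distance traveled during them, $\mathrm{OPT}(I)$ is the sum of their lengths $L$, and $V(I)$ is the volume of the union of their windows.

**Theorem 1.** *There is a deterministic strategy such that, for every scene, every itinerary and every finite set $I$ of its trips,*
$$\operatorname{cost}(I)=O\big(\mathrm{OPT}(I)+\mathrm{OPT}(I)^{1-1/d}\,V(I)^{1/d}\big).$$
*In addition, each trip costs $O(Ln^{1-1/d})$.*

**Conventions.** A *hop* is a pair of lattice points that differ in exactly one coordinate, called its *direction*. The hop $e=(u,u')$ has *length* $|u-u'|$ and *weight* $w(e)=\operatorname{dist}(u,u')$. To *retrace* a walk is to follow it backward. *Layer* $r$ is the region $r<x_1<r+1$.

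## 3 A Lower Bound for Many Destinations

The following bound holds even for a robot that may leave the lattice and that learns a whole obstacle on touching it.

**Theorem 2.** *Consider an itinerary of $k$ trips, each with endpoints at distance between $n$ and $2n$. Suppose no cube of side $n$ contains the starts of more than $\mu$ trips, where $\mu\le n^{d-1}$. Put $h=\lfloor(n^{d-1}/\mu)^{1/d}\rfloor$. For every deterministic strategy there is a scene, with all obstacles within distance $O(nh)$ of the destinations, in which*
$$\mathrm{OPT}=O(kn)\qquad\text{and}\qquad\operatorname{cost}=\Omega(knh).$$
*This holds even if the robot knows the itinerary and may first make a closed walk of length $knh$ without charge.*

**Proof.** If $h$ is bounded by a constant, the empty scene will do. So assume that $h$, and hence $n\ge h$, is large. Renumber the coordinates so that at least $k/d$ trips change $x_1$ by at least $n/d$.

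Cut each layer $r$ into bricks by the hyperplanes $x_i\equiv rh\pmod{dh}$, for $2\le i\le d$. Along a path of length $h/2$, each of these $d-1$ coordinates takes at most one value divisible by $h$. So there is a residue class modulo $d$ of layers that the path cannot cross. The path therefore changes $x_1$ by $O(1)$ and touches $O(1)$ bricks.

Start with all bricks within distance $Cnh$ of some destination, for a large constant $C$. In this scene each of the chosen trips costs $\Omega(nh)$, so the itinerary costs at least $cknh$ for a constant $0<c\le1$. Run the strategy through its uncharged walk and a further distance $cknh$. Then delete the bricks that it has not touched. The strategy begins in the same way in the resulting scene, so it still pays at least $cknh$.

Call a remaining brick *relevant* to a trip from $s$ if it meets $s+[-2n,2n]^d$. The original pattern was complete near such bricks, so there are $O(kn)$ relevant bricks in all. Each is relevant to $O(\mu)$ trips.

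For a trip from $s$ to $t$, choose $v$ uniformly from $\{0\}\times\{0,\dots,n-1\}^{d-1}$. Walk from $s$ to $s+v$, then parallel to the first axis until $x_1=t_1$, and then to $t$. The first and last parts are unobstructed. The middle part meets a given relevant brick with probability $O((h/n)^{d-1})$, and goes around it at cost $O(h)$. Hence
$$\mathrm{OPT}=O\big(kn+\mu\cdot kn\cdot h^d/n^{d-1}\big)=O(kn).\qquad\blacksquare$$

To compare this with Theorem 1, take $\mu=k\le n^{d-1}$ and destinations in a region of diameter $O(n)$. The last calculation then gives $L=O(n)$ for each trip. So $V=\Theta(n^d)$, $\mathrm{OPT}=\Theta(kn)$, and the cost is $\Omega(\mathrm{OPT}^{1-1/d}V^{1/d})$. For larger $k$, the trivial bound $\operatorname{cost}\ge\mathrm{OPT}$ takes over.

## 4 The Strategy: Preliminaries

A scene is *thin* if every obstacle has a side of length 1. No lattice point then lies inside an obstacle. We work in thin scenes in Sections 4 and 5, and remove this assumption in Section 6.

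Suppose two perpendicular edges at a point $u$ were both blocked. Their obstacles would share a unit cube, so they would be the same box, and that box would contain $u$. This proves the following.

**Fact 1.** *In a thin scene, the blocked edges at any point are parallel.*

Thus, given two perpendicular signed directions, the robot can walk indefinitely using only those two. We call such a path *greedy*.

A path *encloses* a point $z$ if it lies in a closed quadrant with apex $z$, in an axis-parallel plane, and joins the two rays that bound the quadrant. Planarity gives:

**Fact 2.** *If a path encloses $z$, then every greedy path from $z$ into that quadrant meets it.*

**Lemma 3.** *If two perpendicular hops of lengths $a$ and $b$ have a common end, then one of them has weight at most $2(a+b)$.*

**Proof.** Let the hops be $(u,z)$ and $(u,z')$, two sides of a rectangle. Go greedily from $u$ toward the opposite corner until one of the other two sides is reached. This path encloses $z$ or $z'$. A greedy path from the enclosed point meets it inside the rectangle. Each of the two paths has length at most $a+b$. ∎

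The next lemma says that a hop is not much more expensive than any nearby path between the same two hyperplanes.

**Lemma 4.** *Let $e=(u,u')$ be a hop of length $a$, and let $v,v'$ be integer vectors perpendicular to it. With $r=a+\max(|v|,|v'|)$,*
$$w(e)\le\operatorname{dist}(u+v,u'+v')+4dr.$$

**Proof.** We may assume $w(e)>4dr$. Translate $e$ by the components of $v$, one at a time. If the current translate has weight above $2r$, then by Lemma 3 each of its ends is joined to its next position by a path of length at most $2r$. The weight therefore drops by at most $4r$.

There are at most $d-1$ translations, so the weight stays above $2r$ throughout. Hence $\operatorname{dist}(u,u+v)\le2(d-1)r$. In the same way, $\operatorname{dist}(u',u'+v')\le2(d-1)r$. Now apply the triangle inequality. ∎

The narrow windows in the plane need one more observation.

**Lemma 5.** *Let $d=2$, and let $t$ lie directly to the right of $s$. There is a free path from $s$ to $t$ that never steps left and has length at most $2\operatorname{dist}(s,t)$.*

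**Proof.** Follow a shortest path $\gamma$, and build a path $\sigma$ from $s$ that stays at the same height as $\gamma$ and never to its left.

* When $\gamma$ steps right from the current position of $\sigma$, so does $\sigma$.
* When $\gamma$ steps vertically, $\sigma$ goes right until the same vertical step is free, and takes it. Fact 1 permits this.
* All other steps of $\gamma$ are ignored.

Stop $\sigma$ when it reaches the vertical line through $t$, as it must. The part of $\sigma$ after its last visit to the height of $t$ encloses $t$, so a greedy path from $t$ meets it. Follow $\sigma$ to the meeting point, and then the greedy path backward to $t$. The result never steps left, and its vertical length is at most twice that of $\gamma$. ∎

## 5 The Strategy for Thin Scenes

### 5.1 A one-trip algorithm

This subsection follows the methods of [6]. We give proofs because we need the result in every dimension.

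**Lemma 6.** *Suppose the robot is on a known monotone free path that encloses $z$ and lies in an $a_0\times b_0$ rectangle with corner $z$, where $1\le a_0\le b_0$. Then it can reach $z$ at cost $O(b_0\sqrt{a_0})$.*

**Proof.** Put $z$ at the origin. The robot maintains a monotone path $P$ from $(a,0)$ to $(0,b)$, with $0\le a\le a_0$ and $0\le b\le b_0$. It is done when $a=0$ or $b=0$. Let $g=\lceil\sqrt{a_0}\rceil$ and $g'=\lceil b_0/\sqrt{a_0}\rceil$.

In one round, put $z'=(\max(a-g,0),\max(b-g',0))$. If some point of $P$ is coordinatewise at most $z'$, the robot walks there. Otherwise a part of $P$ encloses $z'$ inside the rectangle with corners $z'$ and $(a,b)$. By Fact 2, a depth-first search of that rectangle, started from this part, reaches $z'$. The search costs $O(gg')=O(b_0)$.

Next the robot goes greedily left and down until it reaches an axis. Suppose it arrives at $(a',0)$; the other case is symmetric. It then goes greedily left and up until it reaches the vertical axis or $P$. In the latter case it follows $P$ to $(0,b)$. This gives a new path $P$, with $a'\le\max(a-g,0)$ and with $b$ no larger than before.

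A round costs $O(b_0)$, and there are at most $a_0/g+b_0/g'+1=O(\sqrt{a_0})$ rounds. ∎

**Lemma 7.** *There is a deterministic algorithm that makes any hop $(s,t)$ of length $n$ and weight $L$ at cost $O(Ln^{1-1/d})$, without knowing $L$.*

**Proof.** Let $s=0$ and $t=(n,0,\dots,0)$. Call the positive $x_1$ direction *forward*.

*Stage 1: reaching the hyperplane $x_1=n$.* The robot tries the guesses $\Lambda=n,2n,4n,\dots$, and stops as soon as $x_1=n$. Put $h=\lceil\Lambda/n^{1/d}\rceil$. The *stations* are the $O(n^{1-1/d})$ points of $(h\mathbb Z)^{d-1}\cap[-\Lambda,\Lambda]^{d-1}$, regarded as values of $(x_2,\dots,x_d)$. A *sweep* visits all stations, in an order in which consecutive ones are at distance $h$. Alternate sweeps use opposite orders. Whenever a sideways step is blocked, the robot steps forward and tries again, which Fact 1 permits.

At a station, the robot advances until it is blocked. It then probes up to $2h$ steps in each of the $2(d-1)$ sideways directions, looking for a free forward edge. If it finds one, it takes that edge, returns to the station, and continues to advance. If it finds none, it goes to the next station. In that case, because the obstacle is a box, the current layer is blocked everywhere within $\ell_\infty$ distance $2h$ of the station.

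After $\lfloor2\Lambda/h\rfloor+1$ sweeps, the robot retraces to $s$ and doubles $\Lambda$. Each forward step and each visit to a station accounts for $O(h)$ steps. So one guess costs $O(nh+\Lambda n^{1-1/d})=O(\Lambda n^{1-1/d})$.

We claim that a guess $\Lambda\ge L$ succeeds. Suppose not, and let $\gamma$ be a shortest path. Every point of $\gamma$ is within sideways $\ell_\infty$ distance $h$ of a station. Let $a_r\le b_r$ be the first and last layers at which sweep $r$ gave up at a station. Then $b_r\le a_{r+1}$. Also $a_r<b_r$, since otherwise $\gamma$ could not cross layer $a_r$.

Consider $\gamma$ between its first visits to $x_1=a_r$ and to $x_1=b_r+1$. If this part moved sideways by at most $h$, it would stay within $2h$ of one station, and it could not cross the layer found blocked there. So its length exceeds $h$. These parts are edge-disjoint for odd $r$, and there are more than $\Lambda/h$ odd sweeps. This contradicts $L\le\Lambda$.

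Stage 1 therefore costs $O(Ln^{1-1/d})$. It ends at a point $q$ with $q_1=n$ and $|q-t|=O(L)$.

*Stage 2: reaching $t$.* Let $t=t^0,t^1,\dots,t^r=q$, with $r\le d-1$, change one coordinate at a time. Let $s^i$ be the projection of $t^i$ onto $x_1=0$. Let $R_i$ be the rectangle with corners $s^i,t^i,s^{i+1},t^{i+1}$.

The robot retraces to $s=s^0$. From $s^i$ it follows a greedy path $P_i$ toward $t^{i+1}$ until it reaches a side of $R_i$ containing $t^{i+1}$. This path encloses $t^i$ or $s^{i+1}$, and the robot goes to the enclosed point by Lemma 6. It continues until it is at some $t^i$ or at $s^r$. From $s^r$ it retraces to $s$ and repeats its walk to $t^r=q$.

Now suppose the robot is at $t^{i+1}$. The path $P_i$ joins $s^i$ to the side $s^{i+1}t^{i+1}$. So a greedy path from $t^{i+1}$ toward $s^i$ reaches either the side $s^it^i$ or $P_i$. In the second case, continue it backward along $P_i$ to $s^i$. Either way we have a monotone path enclosing $t^i$, and Lemma 6 takes the robot there. Repeating this brings it to $t$.

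There are $O(1)$ uses of Lemma 6. Each costs $O(L\sqrt n)$, which is $O(Ln^{1-1/d})$. ∎

Fix a function $f(m)=\Theta(m^{1-1/d})$ that bounds the ratio in Lemma 7 for all hops of length at most $m$. For such a hop $e$, the procedure **Try**$(e,x)$ runs this algorithm for at most $f(m)x$ steps. If the robot has not arrived, it retraces and the procedure *fails*. The cost is at most $2f(m)x$, and **failure implies $w(e)>x$**.

### 5.2 Tiles

We use two nested families of dyadic intervals. An interval of length $2^r$ and *type* $\tau\in\{0,1\}$ has the form
$$\tau o_r+\big[a2^r,(a+1)2^r\big),\qquad a\in\mathbb Z,\qquad o_r=\sum_{0\le i<r,\ i\text{ even}}2^i .$$
For $r\ge1$ we have $1/4\le o_r/2^r\le2/3$, so endpoints of different types are at least $2^r/4$ apart. Hence any interval of length less than $2^r/4$ lies in a dyadic interval of length $2^r$ of one of the two types.

The robot keeps a separate map for each *mesh* $m=1,2,4,\dots$ and each of the $2^d$ assignments of types to coordinates. The maps persist from trip to trip. We describe one of them.

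The *levels* of coordinate $j$ are the endpoints of its dyadic intervals of length $m$. A hop is *full* if it goes from one level to an adjacent level. A *cell* of direction $j$ and *size* $\lambda\in\{m,2m,4m,\dots\}$ is a product of dyadic intervals, the $j$th of length $m$ and the others of length $\lambda$. Its *parent* is the cell of size $2\lambda$ that contains it. A full hop *belongs* to a cell of the same direction if its lower end lies in the cell. Cells of different directions are never compared.

A hop of length at most $m$ is *light* if its weight is at most $4m$, and *heavy* otherwise. For such hops, Lemmas 3 and 4 give two rules.

* **(R1)** A hop that is perpendicular to a heavy hop and shares an end with it is light.
* **(R2)** Let $\lambda\ge m$. Translating a hop perpendicularly, by at most $2\lambda$ in each coordinate, lowers its weight by at most $8d^2\lambda$.

Put $K=20d^2$. The map is a set of cells, called *tiles*, and is initially empty. It satisfies three invariants.

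* **(T1)** Tiles of the same direction are disjoint.
* **(T2)** A tile of size $\lambda$ stores a free path of length at most $Kf(m)\lambda$ between the ends of some hop belonging to its parent.
* **(T3)** If a tile has size $\lambda>m$, then some hop belonging to it has weight above $K\lambda/2$.

Call a tile *large* if its size exceeds $m$. By (T3) and (R2),
$$w(e)>2d^2\lambda>4m\quad\text{for every hop $e$ belonging to a large tile of size $\lambda$.}\tag{1}$$

The following procedure makes a full hop $e$. The parameter $\beta\ge m$ is a power of two.

> **Procedure Cross**$(e,\beta)$
>
> 1. If $e$ belongs to no tile, then for $\lambda=m,2m,\dots,\beta$, let $Q$ be the cell of size $\lambda$ to which $e$ belongs, and call Try$(e,K\lambda)$.
>    * If Try succeeds, make $Q$ a tile that stores the path just walked. Retrace that path and go to step 2.
>    * If Try fails and the parent of $Q$ contains a tile $Q'$, make $Q$ a tile that stores the path of $Q'$. Go to step 2.
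>
>    If the loop ends without creating a tile, *fail*.
> 2. Let $\lambda$ be the size of the tile to which $e$ belongs, and call Try$(e,K\lambda)$. If this fails, go perpendicularly to $e$ to the near end of the stored path, follow that path, and go perpendicularly to the far end of $e$. Both perpendicular journeys change one coordinate at a time, in $O(\lambda/m)$ hops $e'$ of length at most $m$, each made by Try$(e',4m)$.

**Lemma 8.** *Cross preserves (T1)–(T3). If it does not fail, it completes the hop at cost $O(f(m)\lambda)$, where $\lambda$ is the size of the tile used. If it fails, then it costs $O(f(m)\beta)$, we have $w(e)>K\beta$, and the cell of size $\beta$ to which $e$ belongs meets no tile.*

**Proof.** At each iteration of step 1, the cell $Q$ meets no tile. Indeed, it lies in none because $e$ belongs to none. It contains no smaller tile because either $\lambda=m$ or the previous iteration checked this. This gives (T1). It also gives the claims about failure, since the costs of the iterations form a geometric series.

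If $Q$ inherits the path of $Q'$, then $Q'$ has size at most $\lambda$ and its parent lies in the parent of $Q$. So (T2) holds. If $\lambda>m$, the previous Try failed, which gives (T3).

Suppose the first Try in step 2 fails. Then $w(e)>K\lambda$, so by (R2) every hop belonging to the parent of the tile is heavy. By (R1) all the hops $e'$ are light, so their calls to Try succeed. They cost $O(f(m)m)$ each, and the stored path costs $O(f(m)\lambda)$. ∎

### 5.3 Plans

Consider a trip with parameters $n$ and $L$. While the robot differs from $t$ in two or more coordinates, Fact 1 lets it step closer to $t$. After at most $n$ such steps it is at $t$, or differs from $t$ in just one coordinate. In the latter case rename its position $s$. For notation, suppose the coordinate is the first and $s_1<t_1$. The symbols $n$ and $L$ keep their original values, so $\operatorname{dist}(s,t)\le2L$.

Let $\nu$ be the power of two with $n\le\nu<2n$. An *attempt* has two parameters, both powers of two: a mesh $m\le\nu$ and a guess $\Lambda\ge\nu$.

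Choose dyadic intervals $J_i\supseteq[s_i-\Lambda,s_i+\Lambda]$ of length $16\Lambda$. There is one exception: if $d=2$, then $J_1$ has length $8\nu$ and contains $[s_1,t_1]$. The attempt plans inside $B=J_1\times\dots\times J_d$, and it uses the map of mesh $m$ given by the types of these intervals. Let $\beta_j\le16\Lambda$ be the common length of the intervals $J_i$ with $i\ne j$. The part of $B$ between two adjacent levels of coordinate $j$ is a single cell of size $\beta_j$, which we call a *slab*.

A *plan* is a sequence of hops in $B$ leading from $s$ to $t$, subject to two conditions on the successive values $s_j=a_0,a_1,\dots,a_r=t_j$ of each coordinate $j$:

* the values $a_1,\dots,a_{r-1}$ are levels;
* no level lies strictly between two consecutive values.

Every hop of a plan has length at most $m$. The hops that are not full are called *partial*. A plan has at most $2d$ of them.

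The *estimate* of a hop is the size of its tile if it belongs to one, and its length otherwise. By (1), the estimate lies between the length and the weight, and it equals the length for a light hop. The estimate of a plan is the sum over its hops.

> **Procedure Attempt**$(m,\Lambda)$. Initially no hop is *barred*.
>
> 1. Choose a plan of least estimate among those with no barred hop. If there is none, or its estimate exceeds $27d^3\Lambda$, return *too small*.
> 2. Execute the plan. Make a hop $e$ of direction $j$ by Cross$(e,\beta_j)$ if it is full, and by Try$(e,K\beta_j)$ if it is partial.
>    * If this fails, bar every hop in $B$ between the same two values of coordinate $j$. Retrace to $s$ and go to step 1.
>    * If the large tiles created during this attempt have reached total size $\Lambda$ or more, retrace to $s$ and return *exhausted*.
> 3. Return *arrived*.

By Lemma 8 and (R2),
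$$w(e)>12d^2\beta_j\quad\text{for every barred hop $e$ of direction $j$.}\tag{2}$$

**Lemma 9.** *If $\Lambda\ge4L$, the attempt does not return "too small".*

**Proof.** Let $\gamma$ be a shortest path from $s$ to $t$ if $d\ge3$, and the path of Lemma 5 if $d=2$. It has length at most $\Lambda$ and lies in $B$.

We round $\gamma$ to a plan. Put a marker at $s$ and follow $\gamma$. Whenever some coordinate of $\gamma$ reaches a level different from that coordinate of the marker, move the marker to that level by one hop. When $\gamma$ ends, move the marker to $t$, one coordinate at a time. No level ever lies strictly between corresponding coordinates of the marker and of $\gamma$. So the marker stays within $m$ of $\gamma$ in each coordinate, and its hops form a plan.

Consider a hop $e$ that changes coordinate $j$ from $a$ to $a'$, made when $\gamma$ is at $q$. Let $p$ be the last earlier point of $\gamma$ with $p_j=a$, and let $\ell$ be the length of $\gamma$ from $p$ to $q$. Lemma 4 applies to $p$ and $q$ with $r\le dm+\ell$, and gives
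$$w(e)\le\ell+4d(dm+\ell)\le9d^2\max(\ell,m).\tag{3}$$
For a full hop, $\ell\ge m$. For a fixed direction, these parts of $\gamma$ are edge-disjoint. So the full hops have total weight at most $9d^3\Lambda$. The partial hops have total weight at most $18d^3\Lambda$. The estimate of the plan is therefore always at most $27d^3\Lambda$.

It remains to show that no hop of this plan is ever barred. When $\beta_j=16\Lambda$, this follows from (2) and (3).

The only other case is a vertical hop in the plane, say an upward one. Start at $p$, and go up whenever possible and right otherwise. Since $\gamma$ never steps left, induction on the height shows that this path takes each upward step weakly to the left of the place where $\gamma$ first takes it after $p$. So it reaches height $a'$ within $\nu+m$ steps, with $x_1\in[s_1,t_1]$. Lemma 4, with $r\le m+\nu\le2\nu$, gives $w(e)\le18\nu$. Since $\beta_2=8\nu$, (2) shows that $e$ is not barred. ∎

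A newly created tile could be costly if the current plan crossed it many times. This does not happen.

**Lemma 10.** *At most one hop of a plan chosen in step 1 belongs to any given large tile, whether that tile already exists or is created later.*

**Proof.** Suppose two hops belong to it. Let $u$ be the start of the first, and let $u'$ be the end of the second that lies on the same level as $u$. Between $u$ and $u'$ the plan leaves this level and returns. That part of the plan therefore has estimate at least $|u-u'|+2m$.

Replace it by changing the other coordinates one at a time, monotonically, stopping at every level. The result is again a plan. Each new hop is perpendicular to a hop belonging to the tile and shares an end with it. By (1) and (R1), the new hops are light. So they are not barred, by (2), and their total estimate is $|u-u'|$. This contradicts the choice of the plan. ∎

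### 5.4 Cost analysis

**Lemma 11.** *An attempt costs $O(f(m)\Lambda)$.*

**Proof.** We first bound the cost of executing one plan. The partial hops, and at most one failed call to Cross, cost $O(f(m)\Lambda)$ together. By Lemma 8, every other hop costs $O(f(m))$ times the size of its tile. If the tile existed when the plan was chosen, or is not large, this size is the estimate of the hop. These estimates sum to $O(\Lambda)$. The remaining tiles are large and new. They have total size less than $\Lambda+16\Lambda$, and by Lemma 10 each is used once. Retracing at most doubles the cost.

We now show that each direction $j$ causes at most eight failures, so that at most $8d+1$ plans are executed. A pair of values can fail only once, since it is then barred. A partial hop joins $s_j$ or $t_j$ to a neighboring level, or joins $s_j$ to $t_j$. This gives at most five pairs.

For full hops, take two slabs $S$ and $S'$ whose lower levels are at least $s_j$, with $S$ the nearer one. Every plan must cross $S$ before it attempts $S'$. If $S$ fails first, it is barred and $S'$ is never attempted again. If $S'$ fails first, then $S$ has been crossed and so meets a tile. By Lemma 8, $S$ cannot fail afterward.

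Thus at most one slab above $s_j$ fails, and likewise at most one below. At most one further slab has $s_j$ strictly between its levels. ∎

> **The strategy for a trip.** Make the initial steps of Section 5.3. Then, until the robot has arrived, do the following for $\Lambda=\nu,2\nu,4\nu,\dots$
>
> * Run Attempt$(m,\Lambda)$ for $m=1,2,4,\dots,\nu$. As soon as one returns *too small*, pass to the next $\Lambda$.
> * If all of them return *exhausted*, call Try$((s,t),\Lambda)$ with $m=\nu$.

**Proof of Theorem 1 for thin scenes.** By Lemma 9 and the bound $\operatorname{dist}(s,t)\le2L$, the trip ends at the latest with the first guess $\Lambda\ge4L$. So every guess is below $8L$, and the guesses sum to less than $16L$. With Lemma 11, this bounds the cost of the trip by $O(f(\nu)L)=O(Ln^{1-1/d})$.

Now fix a nonempty set $I$, and write OPT and $V$ for its parameters. Let $X_m$ be the sum of the guesses $\Lambda$ over all exhausted attempts of mesh $m$ in the trips of $I$. The initial steps and the attempts of mesh 1 cost $O(\mathrm{OPT})$. Any other attempt directly follows an exhausted attempt with the same guess and half the mesh. The final Try for a guess directly follows an exhausted attempt of mesh $\nu$. Therefore
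$$\operatorname{cost}(I)=O\Big(\mathrm{OPT}+\sum_m f(m)X_m\Big).\tag{4}$$

We bound $X_m$ in two ways. First, each pair $(m,\Lambda)$ occurs at most once per trip, so $X_m\le16\,\mathrm{OPT}$.

Second, $X_m$ is at most the total size of the tiles of mesh $m$ created during $I$. Each such tile lies in the box $B$ of its attempt. For a constant $C$, this box lies in the concentric $C$-fold enlargement of one of the boxes that form the window of the trip.

Enlarging all members of a finite family of axis-parallel boxes by a factor $C$ multiplies the volume of their union by at most $C^d$. To see this, stretch one coordinate at a time. On any line in that direction, each stretched interval lies in the stretched copy of its component of the union.

So the tiles lie in a region of volume $O(V)$. A tile of size $\lambda$ has volume $m\lambda^{d-1}\ge\lambda m^{d-1}$. By (T1), a point lies in at most $d2^d$ tiles of mesh $m$. Hence $X_m=O(V/m^{d-1})$.

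Put $m_0=(V/\mathrm{OPT})^{1/(d-1)}$. Up to a constant factor, the sum in (4) is at most
$$\sum_{m\le m_0}m^{1-1/d}\,\mathrm{OPT}+\sum_{m>m_0}m^{1-1/d}\,\frac{V}{m^{d-1}},$$
where $m$ runs over powers of two. Both series are geometric, because $0<1-1/d<d-1$. Each is
$$O\big(m_0^{1-1/d}\,\mathrm{OPT}\big)=O\big(\mathrm{OPT}^{1-1/d}V^{1/d}\big).\qquad\blacksquare$$

## 6 Extension to Arbitrary Boxes

We turn a general scene into a thin *virtual* scene by peeling each obstacle. Fix a cyclic order of the $2d$ facets of a box. As long as all sides of what remains of the obstacle have length at least 2, cut off a slice of thickness 1 along the next facet. The interiors of the slices and of the final remainder are the virtual obstacles.

Peeling blocks no new edge, so it increases no shortest path length and no window. The following lemma therefore completes the proof of Theorem 1.

**Lemma 12.** *The robot can simulate any walk in the virtual scene between points outside the real obstacles, including what is sensed along it, at a constant-factor increase in cost.*

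**Proof.** A *ridge point* of an obstacle $O$ is a lattice point that lies in at least two of its facets. We use three observations.

First, a virtually free edge can enter $O$ only at a boundary point within distance 1 of a ridge point. Indeed, before a facet has its first turn, at most one slice has been cut along each other facet. So an edge entering at distance 2 or more from the boundary of the facet has its midpoint inside that facet's first slice, or inside the remainder if peeling stops earlier.

Second, two ridge points $p$ and $q$ are joined on the boundary of $O$ by a path of length $|p-q|$. Choose a coordinate $i$ in which $p$ is extreme. Change all the other coordinates to those of $q$, staying in a facet. Then change coordinate $i$. This last part also lies in a facet, because $q$ is extreme in some coordinate other than $i$.

Third, the virtual scene inside $O$ within distance $r\ge1$ of a ridge point is determined by the part of $O$ within distance $O(r)$. Only the first $r+1$ cycles of peeling affect this neighborhood. During those cycles, distant facets do not reach it and long sides do not stop the process. The robot can measure the required part of $O$ in $O(r)$ steps, by following facets in each coordinate direction. It recognizes the end of a facet because the inward edge is free there, even if another obstacle touches $O$.

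While the virtual robot is outside the real obstacles, the real robot accompanies it. By the first and third observations, $O(1)$ extra steps determine which incident edges are virtually free.

When the virtual robot enters an obstacle, the real robot waits at a nearby ridge point. It measures the obstacle out to doubling radii as the excursion lengthens. An excursion of $\ell$ steps costs $O(\ell)$ in measurements. It ends near a ridge point within distance $\ell+2$, and by the second observation the real robot rejoins it in $O(\ell)$ steps. ∎

By this lemma, the upper bounds in the next two sections also need to be proved only for thin scenes.

## 7 A Per-Trip Guarantee

Theorem 1 permits an occasional expensive trip. When a pair of endpoints recurs, a small change rules this out.

**Theorem 13.** *The strategy of Theorem 1 can be chosen so that the $i$th trip between any two given points, in either direction, has ratio*
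$$O\big(1+\sqrt{n/i}\big)\ \text{ if } d=2,\qquad O\big(1+(L^{d-1}/i)^{1/d}\big)\ \text{ if } d\ge3.$$

**Proof.** Let $\ell_r$ be the length of the shortest of the first $r$ trips between the two points. On trip $r+1$, run the strategy for at most $\ell_r$ steps. If it has not finished, retrace and take the best known route.

Let $c_r$ be the number of steps given to the strategy on trip $r$. The trip costs at most $3c_r$. An interruption preserves (T1)–(T3), and (4) remains valid for interrupted runs. So Theorem 1 still holds.

We have $c_r\ge\ell_r\ge\ell_{i-1}$ for every $r<i$. Apply Theorem 1 to the first $i-1$ trips between the two points. They have at most two distinct windows, so $V=O(nL)$ in the plane and $V=O(L^d)$ otherwise. For $i\ge2$ we obtain
$$\ell_{i-1}=O\Big(L+L\Big(\frac{V}{(i-1)L}\Big)^{1/d}\Big).$$
Trip $i$ costs at most $3\ell_{i-1}$. The case $i=1$ is the last assertion of Theorem 1. ∎

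For $d=2$, this recovers the cumulative and per-trip bounds of [5]. It also covers their version in which the target is a wall. The robot aims at the point of the wall directly opposite $s$. By Lemma 4, the distance to that point in the virtual scene is at most a constant times the distance to the wall.

## 8 A Search-Quality Tradeoff for All Pairs

The core of [5] is a tradeoff between the length of one search and the quality of the one path it finds. In a bounded scene, tiles give such a tradeoff for all pairs together.

**Theorem 14.** *Suppose the obstacles and the robot's initial position lie in a known cube $[0,N]^d$.*

(a) *For $1\le\alpha\le N^{1-1/d}$, a deterministic robot can make a closed walk of length $O(N^d/\alpha^{d-1})$ after which every trip has ratio $O(\alpha)$.*

(b) *There is a constant $c>0$ such that, for $1\le\alpha\le cN^{1/3}$, no deterministic robot can guarantee ratio below $c\alpha$ on all trips after a closed walk of length $cN^d/\alpha^{d-1}$.*

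**Proof.** (a) Let $m\le N$ be the largest power of two not exceeding $\alpha^{d/(d-1)}$, so that $f(m)=\Theta(\alpha)$. We fill in each of the $2^d$ maps of mesh $m$.

A *hub* is a point all of whose coordinates are levels. Let $H$ be the smallest box that contains the cube and has hubs as its corners. Its boundary is unobstructed, and a greedy path from any point of $H$ reaches the boundary in $O(N)$ steps. So the robot can reach a hub at cost $O(N)$, and every full hop from a hub of $H$ has weight $O(N)$.

The hubs of $H$ are connected by light hops. Indeed, if a hub differs from the lowest corner of $H$ in two or more coordinates, then by (R1) some full hop toward that corner is light. If it differs in only one, it lies on an unobstructed edge of $H$. A depth-first search using Try$(e,4m)$ therefore visits all $O((N/m)^d)$ hubs, at cost $O(f(m)m)$ each.

At each hub, and for each direction, the robot runs step 1 of Cross with $\beta=\infty$ on the full hop whose lower end is that hub. Creating a tile of size $\lambda$ costs $O(f(m)\lambda)$. The weight bound gives $\lambda=O(N)$, so all tiles lie in a region of volume $O(N^d)$. As in Section 5.4, their total size is $O(N^d/m^{d-1})$. Including the return to the start, the walk has length
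$$O\big(f(m)N^d/m^{d-1}\big)=O\big(N^d/\alpha^{d-1}\big).$$

Now every full hop whose segment contains a blocked edge belongs to a tile. Any other full hop has weight $m$, and so can create only a tile of size $m$. Hence no later attempt of mesh $m$ is exhausted, and the strategy never uses a larger mesh. By Lemma 11, each trip costs $O(f(m)L)=O(\alpha L)$.

(b) The claim is trivial for bounded $\alpha$ if $c$ is small enough. Otherwise put $n=\lceil\alpha^{d/(d-1)}\rceil$. Let the itinerary visit each point of a grid of spacing $n$ in $[N/3,2N/3]^d$ once, passing between neighboring points.

In Theorem 2 we then have $k=\Theta((N/n)^d)$, $\mu=2^d$ and $h=\Theta(\alpha)$, so $knh=\Theta(N^d/\alpha^{d-1})$. Since $nh=O(\alpha^3)$, the obstacles lie in the cube when $c$ is small. The theorem gives overall ratio $\Omega(\alpha)$ after the initial walk, so some trip has ratio $\Omega(\alpha)$. ∎

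## 9 Conclusion and Open Problems

Among axis-parallel boxes, the worst-case rate at which a deterministic robot can improve is governed by its mileage per unit volume. A robot that never repeats a trip can achieve this rate. The one-trip algorithm enters the proof only through the function $f$ in (4).

Our lower bound is a worst case over itineraries and scenes with given $V$ and OPT. It would be interesting to determine the best ratio for each individual itinerary. Also, for $d\ge3$ the bound for repeated trips is stated in terms of $L$, and it is tight when $L=O(n)$. We do not know whether $L$ can be replaced by $n$ in Theorem 13.

Two broader questions remain. Cross treats a failed Try as proof that a hop is expensive, so a randomized one-trip algorithm cannot be substituted without further argument. What is the best randomized bound for arbitrary destinations? Finally, Lemma 3 is where the orientation of the obstacles matters most. Is there a substitute for it among more general obstacles?
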